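# Polynomial-Time Empirical Risk Minimization Has Worst-Case Learning Capacity 1 − 1/d if One-Way Functions Exist

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alabdulmohsin proved that every 0–1 loss class of finite Vapnik–Chervonenkis (VC) dimension $d$ has an empirical risk minimization (ERM) rule whose learning capacity vanishes with the sample size $m$. We determine how much of this guarantee survives when the rule must be efficient. First, we show that at most $m+2$ calls to any ERM solver yield an exact ERM rule of capacity at most $1-1/d+o(1)$. Second, we show that this is optimal if one-way functions exist. For every fixed $d$, we construct a concept class of VC dimension $d$ on which ERM takes polynomial time, yet every polynomial-time, exact, proper ERM rule has capacity at least $1-1/d-o(1)$. The hard distributions are realizable, with examples of length polynomial in $m$. Third, we study computationally unbounded "wrappers", which call an arbitrary solver on subsamples and return one of its answers. When examples and hypotheses may carry tags that the loss ignores, a wrapper for a VC class can achieve exact ERM with vanishing capacity if and only if the class has $\epsilon$-nets of size $o(\epsilon^{-1}\log\epsilon^{-1})$. For linear classifiers on $\mathbb Q^D$, without tags, such a wrapper exists if and only if $D\le 3$.

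**Keywords:** statistical learning theory; learning capacity; empirical risk minimization; memorization; one-way functions; epsilon-nets

## 1. Introduction

### 1.1. Learning Capacity and Tie-Breaking

The learning capacity $C(\mathcal L)\in[0,1]$ of an algorithm $\mathcal L$ measures how much its output reveals about one random training example, under the worst data distribution [1]. It also equals the largest expected generalization gap that any bounded loss can exhibit. For example, an algorithm that publishes a fraction $\alpha$ of its sample, over a large domain, has capacity about $\alpha$.

For empirical risk minimization (ERM), the capacity depends on how ties are broken. A bad rule can have capacity arbitrarily close to one in VC dimension one, because it can encode the sample in its choice of minimizer [1, Proposition 6]. On the other hand, the least minimizer in a fixed well-ordering has capacity $O(\sqrt{d\log m/m})$ in VC dimension $d$ [1, Theorem 8]. Remark 2 of [1] adds that a well-ordering is always available on a computer, where hypotheses are finite strings.

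However, finding the least minimizer can be much harder than finding some minimizer. Suppose that we can minimize the empirical risk efficiently. Can we also do so efficiently with a vanishing capacity, by any method?

### 1.2. Types of Efficiency

We study two versions of this question. In both, the VC dimension $d$ is fixed, and the output must belong to the class and minimize the empirical risk exactly.

In the *computational* version, the class has a polynomial-time solver and we may use any polynomial-time algorithm. If one-way functions exist, the best capacity that can be guaranteed for all such classes tends to exactly
$$1-\frac1d .$$
Thus, under this assumption, there is a class of VC dimension two on which an inefficient ERM rule has capacity tending to zero, while every efficient rule reveals about half of its training sample under some distribution.

In the *black-box* version, we may call a given solver on subsamples as often as we like, and we must return one of its answers. The worst-case limit is again $1-1/d$, with no complexity assumption. In this version we also identify the classes that allow a vanishing capacity, provided that examples and hypotheses may carry irrelevant tags. They are the classes for which the logarithmic factor in the $\epsilon$-net theorem can be improved.

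### 1.3. Paper Outline

Sections 2 and 3 give the notation and discuss earlier work. Section 4 proves the upper bound and constructs the class that attains it. Section 5 treats the black-box version and linear classifiers. Sections 6 and 7 discuss the scope of the results and open problems. The longer proofs are in the appendices.

## 2. Notation

The domain $\mathcal Z$ and the hypothesis space $\mathcal H$ are countable throughout, so no measurability issues arise. The training loss is $l:\mathcal Z\times\mathcal H\to\{0,1\}$, and $h$ *errs* on $z$ if $l(z,h)=1$. The VC dimension of $\mathcal H$ is that of $\{l(\cdot,h):h\in\mathcal H\}$. For a concept class under the misclassification loss, this is the usual VC dimension. By Sauer's lemma, a class of VC dimension at most $d$ has at most $(N+1)^d$ error patterns on $N$ examples.

We write $[N]=\{1,\dots,N\}$. The sample $\mathbf s=(\mathbf z_1,\dots,\mathbf z_m)$ is i.i.d. from a distribution $p$, and $\mathbf s_T$ is its subsequence indexed by $T\subseteq[m]$. A *hitting set* of a family of sets is a set that meets every member. We fix
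$$\lambda=\lceil\ln m\rceil,\qquad \gamma=\frac{10\ln\lambda}{\lambda},$$
so that $\gamma=\Theta(\log\log m/\log m)$. Asymptotic notation refers to $m\to\infty$ with $d\ge1$ fixed.

## 3. Related Work

Uniform generalization was introduced in [2] and applied to ERM in [3] and [1]. Steinke and Zakynthinou [4] also use a well-ordering to obtain an ERM rule with conditional mutual information $O(d\log m)$. Neither guarantee accounts for running time. Lower bounds for proper learners of VC classes are known for conditional mutual information [5] and for mutual information [6]. They apply to inefficient rules too, and are compatible with a vanishing capacity. The memorization theorems of [7–9] concern problems whose dimension grows with the sample size. In a fixed VC dimension, Theorem 8 of [1] excludes a constant lower bound on the capacity of all ERM rules, so some restriction on the rule is necessary.

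The closest earlier work is on the computational hardness of differential privacy. Dwork et al. [10] and Ullman and Vadhan [11] use digital signatures to force efficient generators of synthetic data to expose an input record. Bun and Zhandry [12] use signatures in a similar way against private learners that must use a prescribed representation. We borrow from these works the idea that an efficient algorithm must copy what it cannot forge. Copying one record violates differential privacy, but it costs only $1/m$ in capacity. Our task is to force the copying of a constant fraction of the sample in constant VC dimension, and to find that fraction. Barriers to private learning with an optimization oracle appear in [13].

Our upper bound uses windowing, which goes back to Quinlan [14] and resembles Clarkson's algorithm for linear programming [15]. We combine it with a standard reduction to the realizable case [16] and with the sample compression argument [17]. Our contribution there is the sharp analysis against an arbitrary solver. The set system used in our lower bound is a variant of the random construction of Komlós, Pach, and Woeginger [18]. The geometric bounds used in Section 5.3 are from [21–23].

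## 4. Efficient Empirical Risk Minimization

### 4.1. Preliminary Definitions

**Definition 1** (Learning Capacity [1])**.** *Let $\mathbf h=\mathcal L(\mathbf s)$, and let $\hat{\mathbf z}$ be a uniformly random entry of $\mathbf s$. The variational information $\mathcal J(\hat{\mathbf z};\mathbf h)$ is the total variation distance between the law of $(\hat{\mathbf z},\mathbf h)$ and the product of its marginals. The learning capacity is $C(\mathcal L)=\sup_p\mathcal J(\hat{\mathbf z};\mathbf h)$.*

We use the variational formula [1, Theorem 2]
$$\mathcal J(\hat{\mathbf z};\mathbf h)=\sup_{f:\mathcal Z\times\mathcal H\to[0,1]}\mathbb E[\Delta_f],\qquad \Delta_f=\frac1m\sum_{i=1}^m f(\mathbf z_i,\mathbf h)-\mathbb E_{\mathbf z\sim p}f(\mathbf z,\mathbf h).\tag{1}$$

**Definition 2** (Solver)**.** *A solver is a map $\mathsf{Sol}$ that assigns an empirical risk minimizer in $\mathcal H$ to every finite sequence of examples.*

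**Definition 3** (Tractable Class)**.** *A concept class is tractable if its instances and its hypothesis descriptions are strings recognizable in polynomial time, $h(x)$ is computable in polynomial time from $x$ and a description of $h$, and some solver runs in polynomial time. A polynomial-time ERM rule is a possibly randomized algorithm that always returns a description of an empirical risk minimizer, in time polynomial in the length of its input.*

A polynomial-time computable function $\phi$ is *one-way* if every randomized polynomial-time algorithm, given $1^r$ and $\phi(\mathbf w)$ for a uniform $\mathbf w\in\{0,1\}^r$, finds a preimage with probability $r^{-\omega(1)}$.

### 4.2. Windowing

A solver may encode its whole input in its answer. We therefore try to obtain a minimizer for the full sample from a call that sees only part of it.

**Definition 4** (Windowing)**.** *Given a solver, a sample $\mathbf s$, and a window size $n\le m$:*

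1. *Compute $g=\mathsf{Sol}(\mathbf s)$. Set $G=\{i:l(\mathbf z_i,g)=0\}$ and $T=G\cap[n]$.*
2. *Compute $h=\mathsf{Sol}(\mathbf s_T)$. If $h$ errs on no example indexed by $G$, return $h$.*
3. *Otherwise, add to $T$ all indices in $G$ on which $h$ errs, and go to step 2.*

Since $g$ makes no error on $T$, neither does $h$. Hence $T$ grows in every unsuccessful round, and there are at most $m+2$ calls. On the sample, the output errs only where $g$ does, so it is an empirical risk minimizer.

The following compression bound converts the size of the final call into a bound on the capacity.

**Lemma 1.** *Let $0\le n\le m$ and $1\le k\le m$. Let $\mathcal F$ be a family of at most $M_0$ subsets of $[n]$ that depends only on $\mathbf z_1,\dots,\mathbf z_n$. Suppose that, with probability at least $1-\delta$, we have $\mathbf h=\mathsf{Sol}(\mathbf s_{F\cup V})$ for some $F\in\mathcal F$ and some $V\subseteq[m]\setminus[n]$ with $|V|\le k$. Then*
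$$\mathcal J(\hat{\mathbf z};\mathbf h)\le\frac{n+k}{m}+\delta+\sqrt{\frac{\ln(2M_0)+k\ln(em/k)}{2m}}.$$

**Proof.** See Appendix A. □

**Theorem 1.** *For every $d\ge1$ there is an $m_0$ such that the following holds for all $m\ge m_0$. For every 0–1 loss class of VC dimension at most $d$ and every solver, windowing with $n=\lceil(1-1/d+\gamma)m\rceil$ is an ERM rule with*
$$C(\mathcal L)\le1-\frac1d+2\gamma.$$

**Proof.** See Appendix B. □

The constant arises as follows. Suppose that windowing runs for nearly $m$ rounds. There are only about $m^d$ error patterns, and the errors of every answer avoid the window. A counting argument then shows that an average round exposes a new error region of mass at most about $(d-1)(\ln m)/n$. The other $m-n$ examples miss such a region with probability about $m^{-(d-1)(m-n)/n}$. This is much larger than $1/m$ once $n/m$ exceeds $1-1/d$, so the algorithm should have stopped earlier.

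### 4.3. Set Systems with Large Hitting Sets

For the lower bound, we need a family of sets that is hit by a random sample but by no much smaller set. Put
$$N=m\lambda,\qquad \tau=\begin{cases}\lceil(1-1/d-\gamma)m\rceil&\text{if }d\ge2,\\ \lfloor m/\lambda\rfloor&\text{if }d=1.\end{cases}\tag{2}$$

**Lemma 2.** *Fix $d\ge1$. For all large $m$, a randomized algorithm running in time polynomial in $m$ produces a nonempty list $\mathcal A$ of nonempty subsets of $[N]$ with the following properties.*

1. *Any two members of $\mathcal A$ share fewer than $d$ elements.*
2. *For every output $\mathcal A$, a sample of $m$ independent uniform elements of $[N]$ is a hitting set with probability at least $1-1/\lambda$.*
3. *With probability at least $1-e^{-m}$, every hitting set of $\mathcal A$ has at least $\tau$ elements.*

**Proof.** See Appendix C. □

### 4.4. A Class That Forces Memorization

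Fix $d\ge1$ and a polynomial-time computable function $\phi$. A *key* is a tuple
$$b=(1^r,\ \mathcal A,\ y_1,\dots,y_N).$$
Here $r$ and $N$ are arbitrary positive integers, the $y_i$ are strings, and $\mathcal A=(A_1,A_2,\dots)$ is a finite nonempty list of nonempty subsets of $[N]$, any two of which share fewer than $d$ elements.

A *witness* for $i\in[N]$ is a string $w\in\{0,1\}^r$ with $\phi(w)=y_i$. A *certificate* for $b$ is a hitting set $Q$ of $\mathcal A$ together with a witness for each $i\in Q$. We encode it in $N(r+1)$ bits, using for each $i$ a membership flag followed by the witness or by $r$ zeros. A binary string is *valid* for $b$ if it ends in a certificate for $b$.

The instance space is a disjoint union of blocks, one for each key. The block of $b$ contains:

- *records* $(b,i,w)$, where $w$ is a witness for $i$;
- *probes* $(b,\pi,\sigma)$, where $\pi$ is a certificate for $b$ and $\sigma$ is any binary string.

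There are two kinds of *local concepts* on this block:

- $c_{b,j}$ is the indicator of the records whose index $i$ lies in $A_j$;
- $c_{b,v}$, for a valid string $v$, is the indicator of the probes whose string $\sigma$ is a prefix of $v$.

The class $\mathcal H_d$ consists of the hypotheses with descriptions $(b,j)$ and $(b,v)$. Such a hypothesis equals the corresponding local concept on the block of $b$, and equals $c_{b',1}$ on every other block $b'$.

Suppose that the sample consists of records of $b$, all labeled zero, whose indices hit $\mathcal A$. Then only the hypotheses $(b,v)$ fit the sample, and each of them contains a certificate. An unbounded algorithm can compute a certificate from the key alone. An efficient one has to assemble it from the sample.

**Proposition 1.** *The class $\mathcal H_d$ is tractable and has VC dimension $d$.*

**Proof.** See Appendix D. □

### 4.5. The Lower Bound

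**Theorem 2.** *Let $d\ge1$ and let $\phi$ be one-way. Every polynomial-time ERM rule $\mathcal L$ for $\mathcal H_d$ satisfies, for all large $m$,*
$$C(\mathcal L)\ \ge\ \Big(1-\frac3\lambda\Big)\frac\tau m\ \ge\ \begin{cases}1-1/d-2\gamma&\text{if }d\ge2,\\ 1/(2\lambda)&\text{if }d=1.\end{cases}$$
*The bound is attained on a realizable distribution whose examples have length polynomial in $m$. It holds even if $\mathbf h$ is taken to be the classifier as a function, with its description withheld.*

**Proof.** Take $N$ and $\tau$ from (2), and draw $\mathcal A$ from Lemma 2. Draw $w_1,\dots,w_N$ independently and uniformly from $\{0,1\}^m$, and form the key $b=(1^m,\mathcal A,\phi(w_1),\dots,\phi(w_N))$. Let $p$ be uniform on the $N$ records $(b,i,w_i)$, all labeled zero. A certificate for $b$ exists, so $p$ is realizable.

Let $S\subseteq[N]$ be the set of indices that occur in the sample. If $S$ hits $\mathcal A$, then every $c_{b,j}$ errs on the sample. The output must then be a hypothesis $(b,v)$. For such an output, let $Q$ be the hitting set in the certificate that ends $v$. The classifier determines $v$, which is the longest probe string that it accepts. Hence it also determines $Q$.

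Let $\eta$ be the probability, over the whole experiment, that $S$ hits $\mathcal A$ and $Q\not\subseteq S$. Consider the following algorithm for inverting $y=\phi(\mathbf w)$, where $\mathbf w$ is uniform in $\{0,1\}^m$.

1. Choose $i^\star\in[N]$ uniformly. Generate the key as above, but put $y$ in position $i^\star$.
2. Draw the $m$ sample indices. Abort if $i^\star\in S$ or if $S$ does not hit $\mathcal A$.
3. Form the sample, whose witnesses are all known, and run $\mathcal L$. If $i^\star\in Q$, return the witness for $i^\star$ in the certificate.

This takes time polynomial in $m$. The key, the witnesses, and the sample indices have the same law as in the original experiment, and they are independent of $i^\star$. The algorithm therefore succeeds with probability at least $\eta/N$. Since $\phi$ is one-way, $\eta\le1/m$ for all large $m$.

Now define $f(z,h)=1$ if $h$ has the form $(b,v)$ and $z$ is a record of $b$ whose index is among the $\tau$ smallest elements of $Q$. Otherwise, set $f(z,h)=0$. For every $h$,
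$$\mathbb E_{\mathbf z\sim p}f(\mathbf z,h)\le\frac\tau N=\frac1\lambda\cdot\frac\tau m.$$
With probability at least $1-1/\lambda-e^{-m}-1/m$, the set $S$ hits $\mathcal A$, we have $Q\subseteq S$, and $|Q|\ge\tau$. On this event, the empirical mean of $f$ is at least $\tau/m$. Averaging also over $\mathcal A$ and the witnesses,
$$\mathbb E[\Delta_f]\ge\Big(1-\frac2\lambda-e^{-m}-\frac1m\Big)\frac\tau m\ge\Big(1-\frac3\lambda\Big)\frac\tau m.$$
Some fixed choice of $\mathcal A$ and the witnesses does at least as well as the average. This choice fixes $p$ and $f$, and (1) completes the proof. □

**Remark 1.** *If $\phi$ is injective, the witnesses in the certificate are those of the training examples. With probability $1-o(1)$ in the experiment above, $\tau$ training examples can then be read verbatim from the output.*

**Remark 2.** *Changing the representation does not help. Suppose that $\mathcal L$ may output any representation that can be evaluated in polynomial time, provided that the function represented is a minimizer in $\mathcal H_d$ with a description of length polynomial in the input. When $S$ hits $\mathcal A$, the inverting algorithm can assemble a certificate from the sample, form probes with it, and recover $v$ one bit at a time. The rest of the proof is unchanged.*

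For a tractable class, windowing is a polynomial-time ERM rule. Theorem 1 applies with descriptions in the role of hypotheses. Together with Theorem 2, it gives our main result.

**Corollary 1.** *If one-way functions exist, then for every $d\ge1$,*
$$\max_{\mathcal H}\ \inf_{\mathcal L}\ \limsup_{m\to\infty}C(\mathcal L)=1-\frac1d,$$
*where $\mathcal H$ ranges over tractable classes of VC dimension $d$ and $\mathcal L$ ranges over polynomial-time ERM rules for $\mathcal H$.*

Some complexity assumption is needed here. If $\mathrm P=\mathrm{NP}$, one can find in polynomial time the first minimizing description in order of length and then lexicographic order, since the solver supplies the optimal risk and a bound on the length. By Theorem 8 of [1], the left-hand side is then zero.

## 5. Black-Box Empirical Risk Minimization

The class $\mathcal H_d$ was designed to make tie-breaking hard. We now show that the same obstruction occurs in natural classes when the solver is used as a black box.

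### 5.1. Adversarial Solvers

**Definition 5** (Wrapper)**.** *A wrapper $W$ is a possibly randomized procedure that calls a solver on finite sequences of examples from $\mathbf s$ and returns one of the answers. That answer must be an empirical risk minimizer for $\mathbf s$. The wrapper may know $\mathcal H$, may repeat and reorder examples, and has no limit on its time or number of calls. The black-box capacity is*
$$C^{\mathrm{bb}}_m(\mathcal H)=\inf_W\ \sup_{\mathsf{Sol}}\ C(W^{\mathsf{Sol}}).$$

We say that a set of examples *refutes* $\mathcal G\subseteq\mathcal H$ if every member of $\mathcal G$ errs on one of them.

**Lemma 3.** *Let $P\subseteq\mathcal Z$ be finite with $|P|\ge m$, and suppose that infinitely many hypotheses make no error on $P$. Let $\mathcal G\subseteq\mathcal H$. Suppose that every subset of $P$ that refutes $\mathcal G$ has at least $t$ elements, and that $m$ independent uniform draws from $P$ refute $\mathcal G$ with probability at least $\rho>0$. Then*
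$$C^{\mathrm{bb}}_m(\mathcal H)\ge\rho\Big(1-\frac m{|P|}\Big)\frac tm.$$

**Proof.** Assign distinct hypotheses $h_Q$, with no error on $P$, to the subsets $Q\subseteq P$. None of them lies in $\mathcal G$, because $P$ refutes $\mathcal G$. On an input whose set of examples is $Q\subseteq P$, let the solver return a member of $\mathcal G$ with no error on $Q$ if there is one, and $h_Q$ otherwise. On other inputs, let it return any minimizer.

Take $p$ uniform on $P$. Let $f(z,h_Q)=\mathbb I\{z\in Q\}$, and let $f$ vanish on all other hypotheses. A wrapper returns either a member of $\mathcal G$, or some $h_Q$ where $Q$ is contained in the sample and refutes $\mathcal G$. In the first case $\Delta_f=0$. In the second, $\Delta_f\ge t(1/m-1/|P|)$. The second case must occur whenever the sample refutes $\mathcal G$. Now apply (1). □

**Corollary 2.** *For every $d\ge1$, every class of VC dimension $d$ satisfies $\limsup_m C^{\mathrm{bb}}_m\le1-1/d$, and one such class satisfies $\lim_m C^{\mathrm{bb}}_m=1-1/d$. No complexity assumption is needed.*

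**Proof.** Windowing is a wrapper, so Theorem 1 gives the first claim. For the second, take $\mathcal H_d$ with $\phi$ the identity. Choose a key $b$ as in the proof of Theorem 2, with $\mathcal A$ having no hitting set smaller than $\tau$. Apply Lemma 3 to its $N$ records labeled zero, with $\mathcal G$ the hypotheses $(b,j)$. This gives $C^{\mathrm{bb}}_m\ge(1-1/\lambda)^2\,\tau/m$. □

### 5.2. Equivalence Result

**Definition 6** (Net Size)**.** *An $\epsilon$-net of a finite nonempty multiset $P$ of examples is a subset of $P$ that refutes all hypotheses erring on at least $\epsilon|P|$ members of $P$. Let $\nu(\epsilon)$ be the largest size of a smallest $\epsilon$-net, over all $P$ on which some hypothesis makes no error.*

The $\epsilon$-net theorem [19,20] gives an absolute constant $C_0\ge 1$ such that, in VC dimension at most $d$ and for $\epsilon\le1/2$, a sample of $m\ge C_0d\,\epsilon^{-1}\ln\epsilon^{-1}$ independent uniform draws from $P$ is an $\epsilon$-net with probability at least $1/2$. In particular, $\nu(\epsilon)=O(\epsilon^{-1}\ln\epsilon^{-1})$.

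Examples often have attributes that the loss ignores, and so do stored models. To account for this, let $\mathcal H^+$ be the *tagged class* with domain $\mathcal Z\times\mathbb N$, hypotheses $\mathcal H\times\mathbb N$, and loss $l((z,i),(h,j))=l(z,h)$. It has the same VC dimension and the same function $\nu$ as $\mathcal H$.

**Theorem 3.** *For a 0–1 loss class $\mathcal H$ of finite VC dimension, the following are equivalent:*

1. *$C^{\mathrm{bb}}_m(\mathcal H^+)\to0$ as $m\to\infty$.*
2. *$\nu(\epsilon)=o(\epsilon^{-1}\ln\epsilon^{-1})$ as $\epsilon\to0$.*

*Moreover, the second condition implies $C^{\mathrm{bb}}_m(\mathcal H)\to0$.*

**Proof.** Appendix E shows that the second condition gives a vanishing black-box capacity for any class of finite VC dimension. This applies to both $\mathcal H$ and $\mathcal H^+$.

Conversely, suppose that $\nu(\epsilon)\ge c\,\epsilon^{-1}\ln\epsilon^{-1}$ for some $c>0$ and arbitrarily small $\epsilon$. Let $d\ge1$ bound the VC dimension. For such an $\epsilon$, choose $P_0$ attaining $\nu(\epsilon)$ and put $m=\lceil C_0d\,\epsilon^{-1}\ln\epsilon^{-1}\rceil$. Form $P$ by taking $2m$ copies of each member of $P_0$, with all tags distinct. Infinitely many tagged hypotheses make no error on $P$.

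Let $\mathcal G$ consist of the hypotheses that err on at least $\epsilon|P|$ members of $P$. A subset of $P$ that refutes $\mathcal G$ projects to an $\epsilon$-net of $P_0$. Lemma 3 with $\rho=1/2$ therefore gives
$$C^{\mathrm{bb}}_m(\mathcal H^+)\ge\frac{\nu(\epsilon)}{4m}\ge\frac{c}{8C_0d}$$
for arbitrarily large $m$. □

Theorem 3 is a black-box counterpart of Theorem 10 of [1]. In binary classification, a finite VC dimension characterizes the existence of an ERM rule with vanishing capacity. Obtaining such a rule from an arbitrary solver requires the stronger condition of small nets.

### 5.3. Linear Classifiers

We use two results from discrete geometry. Finite point sets in general position in $\mathbb R^3$ have $\epsilon$-nets of size $O(1/\epsilon)$ for halfspaces [21,22]. In contrast, there is a $c>0$ such that, for every small $\epsilon$, some finite set in $\mathbb R^4$ has no $\epsilon$-net for halfspaces of size below $c\,\epsilon^{-1}\ln\epsilon^{-1}$ [23, Theorem 3].

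**Corollary 3.** *Let $\mathcal H$ consist of the classifiers $x\mapsto\mathbb I\{\langle w,x\rangle\ge w_0\}$ on $\mathbb Q^D$ with rational coefficients, without tags. If $D\le3$, then $C^{\mathrm{bb}}_m(\mathcal H)\to0$. If $D\ge4$, then $\liminf_m C^{\mathrm{bb}}_m(\mathcal H)>0$.*

**Proof.** Let $D\le3$, and split a multiset $P$ according to the labels. A classifier that errs on an $\epsilon$ fraction of $P$ errs on at least an $\epsilon$ fraction of one part. Its errors in that part are cut out by a halfspace. A small perturbation into general position in $\mathbb R^3$ preserves every subset cut out in this way. The union of the nets of the two parts thus shows that $\nu(\epsilon)=O(1/\epsilon)$, and Theorem 3 applies.

Let $D\ge4$, so that $d=D+1$. For large $m$, choose $\epsilon$ with $m=C_0d\,\epsilon^{-1}\ln\epsilon^{-1}$, and take the set $P_0\subseteq\mathbb R^4\subseteq\mathbb R^D$ from [23]. For each subset of at least $\epsilon|P_0|$ points that is cut out by a halfspace, put in $\mathcal G$ a rational halfspace that cuts it out and has no point of $P_0$ on its boundary. Replace each point of $P_0$ by $2m$ distinct nearby rational points on the same side of these finitely many boundaries, and label them all zero. Infinitely many classifiers make no error on the resulting set. As in Theorem 3, Lemma 3 gives $C^{\mathrm{bb}}_m\ge c/(4C_0d)$. □

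## 6. Concluding Remarks

A finite VC dimension guarantees an ERM rule that reveals almost nothing about a random training example. If one-way functions exist, this guarantee cannot be made efficient for any $d\ge2$, even on classes where ERM itself is easy. The best limiting guarantee is $1-1/d$, and windowing attains it. For $d=1$, under the same assumption, the best rate for the worst class lies between the orders $1/\log m$ and $\log\log m/\log m$.

These lower bounds concern exact minimization within the class. They do not say that efficient learning requires memorization. Indeed, calling the solver on only the first $\lfloor\sqrt m\rfloor$ examples gives a consistent learner of capacity at most $1/\sqrt m$. Also, the hard distributions depend on $m$, as the definition of capacity allows. Finally, Corollary 3 restricts wrappers only, and not algorithms that construct a halfspace themselves.

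## 7. Further Research Directions

### 7.1. Efficient Wrappers

The wrapper in Appendix E searches over all subsamples. Can a polynomial number of calls give a vanishing capacity whenever $\nu(\epsilon)=o(\epsilon^{-1}\ln\epsilon^{-1})$?

### 7.2. Approximate Minimization

Suppose that a rule may make $r$ more training errors than the optimum. How does the best efficient capacity decrease from $1-1/d$ as $r$ grows?

### 7.3. Natural Classes

Is there a familiar concept class for which the computational lower bound holds? Corollary 3 shows that the combinatorial obstruction is already present among halfspaces.

## Appendix A. Proof of Lemma 1

Fix $f$ as in (1), and condition on $\mathbf z_1,\dots,\mathbf z_n$. There are at most $M_0(em/k)^k$ admissible pairs $(F,V)$. For each pair, let $h_{F,V}=\mathsf{Sol}(\mathbf s_{F\cup V})$ and
$$X_{F,V}=\frac1m\sum_{i\notin[n]\cup V}\Big(f(\mathbf z_i,h_{F,V})-\mathbb E_{\mathbf z\sim p}f(\mathbf z,h_{F,V})\Big).$$
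Given also $\mathbf s_V$, the summands are independent and centered, and each lies in an interval of length one. Hoeffding's lemma gives $\mathbb E\,e^{xX_{F,V}}\le e^{x^2/(8m)}$ for all real $x$. Let $X$ be the maximum of zero and all the $X_{F,V}$. The maximal inequality for sub-Gaussian variables yields
$$\mathbb E X\le\sqrt{\frac{\ln(2M_0)+k\ln(em/k)}{2m}}.$$
When $\mathbf h$ is one of the $h_{F,V}$, we have $\Delta_f\le(n+k)/m+X$. Otherwise, $\Delta_f\le1$. Taking expectations and using (1) proves the lemma.

## Appendix B. Proof of Theorem 1

Let $m$ be large in terms of $d$, and put
$$\alpha=\frac nm<1,\quad N=m\lambda,\quad M=(N+1)^d\le(2m\lambda)^d,\quad K=\Big\lceil\frac m{\lambda^6}\Big\rceil,\quad k=\frac m{\lambda^3}.$$
We show that, with probability at least $1-1/m$, windowing adds at most $k$ indices to its initial set $T$.

**A ghost sample.** Draw $u_1,\dots,u_N$ i.i.d. from $p$, and fix them. Independently of these examples, put each index of $[N]$ in a set $S$ with probability $1/\lambda$. Then put each index of $S$ in a set $I$ with probability $\alpha$. All choices are independent. List the examples indexed by $I$ first and those indexed by $S\setminus I$ next, each in increasing order of index.

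Conditioned on $|S|=m$ and $|I|=n$, and averaged over the $u_i$, this list is an i.i.d. sample whose window is $I$. An integer mean of a binomial distribution is also its mode, so the conditioning event has probability at least $(N+1)^{-2}$. We work without the conditioning until the last step.

Write $L_h=\{i\in[N]:l(u_i,h)=1\}$. A *target* is a set $G=[N]\setminus L_g$ with $g\in\mathcal H$, and its *ranges* are the sets $L_h\cap G$. There are at most $M$ targets, each with at most $M$ ranges.

**The run for a fixed target.** Fix a target $G$, and start from $T_0=I\cap G$. In round $t\ge0$, call the solver on the examples indexed by $T_t$, in the order of the list. Let $R_t$ be the range of its answer. Stop if $R_t\cap S=\emptyset$. Otherwise, set $T_{t+1}=T_t\cup(R_t\cap S)$.

Since $T_t\subseteq G$, we have $R_t\cap T_t=\emptyset$. It follows that every $R_t$ is disjoint from $I$, and that the ranges of unsuccessful rounds are distinct. Define the new part of $R_t$ by
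$$F_t=R_t\setminus(R_0\cup\dots\cup R_{t-1}).$$
All indices of $S$ in earlier ranges already lie in $T_t$. Hence round $t$ stops if and only if $F_t\cap S=\emptyset$. Call the round *light* if $|F_t|\le d\lambda(\lambda+1)$. We bound three events.

*Event $\mathcal E_1$: some $K$ distinct ranges have a union of size at least $Kd\lambda^2$ that is disjoint from $I$.*

Each index lies in $I$ with probability $\alpha/\lambda$, and $\alpha d\lambda\ge(d-1)\lambda+10d\ln\lambda$. Therefore
$$\Pr(\mathcal E_1)\le\Big(\frac{eM}{K}\,e^{-\alpha d\lambda}\Big)^K\le\big(e\,2^d\lambda^{6-9d}\big)^K\le e^{-K}.$$

*Event $\mathcal E_2$: the run has at least $K/(\lambda+1)$ unsuccessful light rounds.*

Reveal $I$ first, and reveal $S\cap F_t$ in round $t$. The set $F_t$ is determined by what was revealed before round $t$. Given that information, the indices of $F_t$ lie outside $S$ independently, each with probability
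$$\frac{1-1/\lambda}{1-\alpha/\lambda}=\Big(1+\frac{1-\alpha}{\lambda-1}\Big)^{-1}\ge\exp\Big(-\frac{1-\alpha}{\lambda-1}\Big).$$
We have $(1-\alpha)d\lambda\le\lambda-10\ln\lambda$ and $e^\lambda\le em$. A light round thus stops with conditional probability at least
$$\exp\Big(-(\lambda-10\ln\lambda)\frac{\lambda+1}{\lambda-1}\Big)\ge e^{-\lambda-3}\lambda^{10}\ge\frac{\lambda^{10}}{e^4m}.$$
Consequently,
$$\Pr(\mathcal E_2)\le\exp\Big(-\frac{K}{\lambda+1}\cdot\frac{\lambda^{10}}{e^4m}\Big)\le\exp\Big(-\frac{\lambda^4}{e^4(\lambda+1)}\Big).$$

*Event $\mathcal E_3$: some union of between $1$ and $K$ ranges is disjoint from $I$ and contains more than $k$ indices of $S$.*

There are at most $M^K$ such unions. Conditioning on $S$ and using $\alpha\ge\gamma\ge1/\lambda$, we obtain
$$\Pr(\mathcal E_3)\le M^K(1-\alpha)^k\le\exp\big(O(m/\lambda^5)-m/\lambda^4\big).$$

For large $m$, each of the three probabilities is at most $e^{-\lambda^2}$.

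Suppose that none of the events occurs. If rounds $0,\dots,K-1$ were all unsuccessful, the absence of $\mathcal E_1$ would give $\sum_{t<K}|F_t|<Kd\lambda^2$. Fewer than $K\lambda/(\lambda+1)$ of these rounds could then fail to be light, so $\mathcal E_2$ would occur. Hence the run stops within $K$ rounds. Since $\mathcal E_3$ does not occur, it adds at most $k$ indices, all outside $I$.

**Conclusion.** Take a union bound over all targets, and then condition on $|S|=m$ and $|I|=n$. The total failure probability is at most
$$3M(N+1)^2e^{-\lambda^2}\le\frac1m.$$
The actual execution of windowing is the run for the target of $g=\mathsf{Sol}(\mathbf s)$. The union bound covers it even though $g$ depends on the sample.

The initial set $T$ is the complement in $[n]$ of one of at most $(m+1)^d$ error patterns on $\mathbf z_1,\dots,\mathbf z_n$. Lemma 1 with $M_0=(m+1)^d$ and $\delta=1/m$ now gives, uniformly in $p$,
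$$\mathcal J(\hat{\mathbf z};\mathbf h)\le\alpha+O\Big(\sqrt{\lambda^{-3}\ln\lambda}\Big)\le1-\frac1d+2\gamma.$$

## Appendix C. Proof of Lemma 2

All members of $\mathcal A$ will have size $a=d\lambda^2$. A sample of size $m$ misses a given such set with probability at most $e^{-am/N}=e^{-d\lambda}\le m^{-d}$.

For $d=1$, take $\lfloor m/\lambda\rfloor$ disjoint sets of size $a$. Properties 1 and 3 are immediate, and property 2 follows from the union bound.

For $d\ge2$, put
$$M_1=\Big\lfloor\frac{N^d}{2^{d+1}a^{2d}}\Big\rfloor=\Theta(m^d\lambda^{-3d}).$$
Draw $M_1$ independent uniform $a$-subsets of $[N]$ in turn. Keep a set if it shares fewer than $d$ elements with every set kept earlier. This takes polynomial time and gives property 1. Property 2 holds because $M_1m^{-d}\le\lambda^{-3d}$. (Uniform choices can be simulated by fair coins with exponentially small error, which does not affect the reduction in Theorem 2.)

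For property 3, fix $Q\subseteq[N]$ with $q=|Q|<\tau$, so that $q\le(1-1/d-\gamma)m$. For large $m$, we have $a+q\le m$. Using $1-x\ge e^{-x/(1-x)}$, a uniform $a$-subset avoids $Q$ with probability at least
$$\Big(1-\frac q{N-a}\Big)^a\ge\exp\Big(-\frac{aq}{N-a-q}\Big)\ge\exp\Big(-\frac{\lambda^2}{\lambda-1}(d-1-d\gamma)\Big)\ge e^{-3d}m^{1-d}\lambda^{10d}.$$
The last step uses $\lambda^2/(\lambda-1)\le\lambda+2$ and $e^\lambda\le em$.

Condition on the earlier draws and on the new set avoiding $Q$. The new set is then uniform among the $a$-subsets of $[N]\setminus Q$, which has at least $N/2$ elements. It contains any given $d$-set with probability at most $(2a/N)^d$. The sets kept so far have at most $M_1a^d$ subsets of size $d$ in total. So the new set is rejected with probability at most $M_1a^d(2a/N)^d\le1/2$.

Thus, whatever the past, each draw produces a kept set that avoids $Q$ with probability at least $\frac12e^{-3d}m^{1-d}\lambda^{10d}$. The probability that $Q$ hits the final list is at most
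$$\exp\big(-\tfrac12M_1e^{-3d}m^{1-d}\lambda^{10d}\big)=\exp\big(-\Omega(m\lambda^{7d})\big).$$
A union bound over at most $2^{m\lambda}$ sets $Q$ proves property 3.

## Appendix D. Proof of Proposition 1

Let $h_0$ be the hypothesis that equals $c_{b,1}$ on every block $b$.

**VC dimension.** Every hypothesis differs from $h_0$ on at most one block, so a shattered set lies in a single block. No local concept accepts both a record and a probe. Two probes cannot be shattered either. If the string of one is a prefix of the string of the other, accepting the second implies accepting the first. Otherwise, they are never both accepted.

A shattered set of size $d+1$ would therefore consist of records, and their indices would be distinct. Some $c_{b,j}$ would accept all of them, and some $c_{b,j'}$ would accept exactly $d$ of them. Then $j\ne j'$ and $|A_j\cap A_{j'}|\ge d$, which contradicts the definition of a key.

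To shatter $d$ records, take $N=d+1$ and all $y_i=\phi(0^r)$. Let $\mathcal A$ consist of $\{d+1\}$ and the nonempty subsets of $[d]$.

**Tractability.** Recognition and evaluation clearly take polynomial time. Given an arbitrary labeled sample, we construct in polynomial time a list of hypotheses that realizes every labeling that $\mathcal H_d$ induces on its instances. The solver returns the best member of the list.

Include $h_0$, which accounts for all hypotheses whose key does not occur in the sample. For each key $b$ that occurs, include every $(b,j)$. It remains to account for the hypotheses $(b,v)$.

Suppose first that the sample has no probe of $b$ and that the indices of its records of $b$ miss some $A_j$. Then every $(b,v)$ agrees with $(b,j)$ on the sample.

Otherwise, we obtain a certificate $\pi$ from a probe or from the records. Let $\Sigma$ consist of the empty string and all prefixes of the strings $\sigma$ in the sample's probes of $b$. Include $(b,v)$ for every valid $v\in\Sigma$. Also include $(b,\xi\pi)$ for every one-bit extension $\xi$ of a member of $\Sigma$.

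Consider any valid $v\notin\Sigma$, and let $\xi$ be its shortest prefix outside $\Sigma$. Then $(b,\xi\pi)$ is on the list. No probe string of $b$ in the sample begins with $\xi$. Hence such a string is a prefix of $v$ if and only if it is a proper prefix of $\xi$, and the same holds with $\xi\pi$ in place of $v$. So $(b,v)$ and $(b,\xi\pi)$ agree on the sample.

## Appendix E. Proof of Sufficiency in Theorem 3

Assume that the VC dimension is at most $d$ and that $\nu(\epsilon)=o(\epsilon^{-1}\ln\epsilon^{-1})$. The wrapper finds a smallest $T\subseteq[m]$ for which $\mathsf{Sol}(\mathbf s_T)$ is an empirical risk minimizer for $\mathbf s$, and returns that answer. We show that $|T|=o(m)$ with probability $1-o(1)$, uniformly in the distribution and the solver. Lemma 1 with $n=0$ and $\mathcal F=\{\emptyset\}$ then completes the proof.

Put
$$N=2m,\quad\theta=\tfrac14\log_2m,\quad k=\max\Big\{1,\nu\Big(\frac\theta{4N}\Big)\Big\},\quad\beta=8\Big(k\ln\frac{eN}k+\sqrt m\Big).$$
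The assumption on $\nu$ gives $k=o(m)$, and hence $\beta=o(m)$.

Fix an i.i.d. ghost sample $u_1,\dots,u_N$, and define targets and ranges as in Appendix B. Let $S$ be an independent, uniformly random subset of $[N]$. Conditioned on $|S|=m$, which has probability at least $1/(N+1)$, the examples indexed by $S$ form an i.i.d. sample. We again postpone the conditioning, and we fix a target $G$.

For each $Q\subseteq G$, define a set $B(Q)$ as follows. Start from the empty set. While some range disjoint from $Q$ has more than $\theta$ indices outside the current set, add the first such range in a fixed order. The result does not depend on $S$, and it has two properties:

- $B(Q)$ is a union of at most $|B(Q)|/\theta$ ranges, each disjoint from $Q$;
- every range disjoint from $Q$ has at most $\theta$ indices outside $B(Q)$.

Call $Q$ *good* if $|Q|\le k$ and $|B(Q)|\le\beta$.

**Step 1: $S$ contains a good set.** For a fixed set $B$, Hoeffding's inequality gives $\Pr(|B\cap S|\le|B|/4)\le e^{-|B|/8}$. There are at most $(eN/k)^k$ sets $Q$ of size at most $k$. So, except with probability $e^{-\sqrt m}$, all of them satisfy
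$$|B(Q)|>\beta\ \Longrightarrow\ |B(Q)\cap S|>|B(Q)|/4.\tag{A1}$$

Some hypothesis makes no error on the examples indexed by $S\cap G$, and there are at most $N$ of these examples. By the definition of $k$, some $Q\subseteq S\cap G$ with $|Q|\le k$ meets every range that has at least $\theta/4$ indices in $S$. For this $Q$, the first property of $B(Q)$ gives $|B(Q)\cap S|\le|B(Q)|/4$. By (A1), $Q$ is good.

**Step 2: a good set extends to a small successful call.** Fix an order on the good sets, independently of $S$. When $S$ contains a good set, let $Q_0$ be the first one, and put $D_0=Q_0\cup B(Q_0)$.

In round $t\ge0$, call the solver on the examples indexed by $T_t=D_t\cap S$, in increasing order of index. Let $R_t$ be the range of its answer. Stop if $R_t\cap S=\emptyset$. Otherwise, set $D_{t+1}=D_t\cup R_t$.

Since $Q_0\subseteq T_t\subseteq G$, the range $R_t$ is disjoint from $T_t$, and in particular from $Q_0$. By the second property of $B(Q_0)$, the set $F_t=R_t\setminus D_t$ has at most $\theta$ indices. The round stops if and only if $F_t\cap S=\emptyset$.

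Condition on reaching round $t$ with a given history $(Q_0,T_0,\dots,T_t)$. This history determines $D_t$ and $F_t$. Replacing $S$ by $S\setminus F_t$ preserves the history, because it leaves $S\cap D_t$ unchanged and cannot make an earlier good set a subset of $S$. This replacement is at most $2^\theta$-to-one, and every set in its image stops in round $t$. All sets $S$ are equally likely, so the conditional probability of stopping is at least $2^{-\theta}=m^{-1/4}$.

The probability of $\lceil m^{3/4}\rceil$ unsuccessful rounds is therefore at most $e^{-\sqrt m}$. If the run stops sooner, its last call has size at most
$$k+\beta+\theta\lceil m^{3/4}\rceil=o(m),$$
and the answer makes no error on $S\cap G$.

**Step 3: conclusion.** Take a union bound over all targets and condition on $|S|=m$. The failure probability is at most $2(N+1)^{d+1}e^{-\sqrt m}=o(1)$. Outside the failure event, apply Step 2 to the target of an empirical risk minimizer $g$ for the sample. The answer obtained errs on the sample only where $g$ does, so it is also a minimizer. Hence the smallest successful call has size $o(m)$, as required.
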